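# On the color of membrane noise in passive neurons of unknown shape: a scaling relation between somatic power laws and the exact limit of its accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Power spectral densities (PSDs) recorded at the soma often resemble $1/f^\alpha$. Pettersen, Lindén, Tetzlaff and Einevoll compared two such exponents with the filtering of model neurons and proposed that the underlying current sources have a $1/f^\beta$ spectrum with $\beta=1$. We determine how far this inference can be taken when the neuron is unknown. We assume a uniform passive membrane with homogeneously distributed, uncorrelated inputs, and allow every finite dendritic tree and every membrane resistance.

The PSDs of the soma potential and of the ideal voltage-clamp current then fix the source spectrum up to an explicit factor. Their exponents give the morphology-free estimate $\beta_0=(\alpha^V+\alpha^C)/2-1$. Our main result is the exact limit of its accuracy. Suppose both PSDs follow power laws with $0<\alpha^V-\alpha^C<2$ to relative precision $\varepsilon$ on a fixed band, and the source spectrum is unrestricted. As $\varepsilon\to0$, the extreme compatible values of its band-averaged exponent are
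$$\beta_0\pm\frac{\kappa+o(1)}{\log(1/\varepsilon)},$$
with $\kappa$ given by Bessel functions and an elliptic integral. If $0<\beta_0<2$, the logarithmic order persists for sources that are sums of Lorentzians. If the net current of the unclamped soma replaces the clamp current, a whole interval of exponents remains compatible at every precision.

## Popular summary

Electrical noise in a nerve cell is filtered by the dendrites before it reaches the electrode. Learning about its source therefore seems to require knowing the shape of the cell. We show that, for a passive cell with evenly spread independent sources, two standard noise recordings can be combined so that most of the shape cancels. A small ambiguity remains, and we calculate its size. It disappears very slowly: to halve it, one must double the number of correct digits in the data.

## I. Introduction

The spectrum of membrane noise carries information about the channels and synapses that generate it, but it is observed only after dendritic filtering. Pettersen et al. [1] showed that this filter can itself produce power laws. For a reconstructed pyramidal neuron with homogeneous, uncorrelated white input, they found exponents 1.61 for the soma potential and 0.15 for the net soma current at 1000 Hz.

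The measured values quoted in [1] are about 2.6 for the potential *in vivo* and, in cultured neurons [2], 2.4 for the potential and 1.1 for the voltage-clamp current. The gap of about one between model and experiment led to the hypothesis of pink sources.

This argument depends on the chosen morphology. It also compares a voltage-clamp measurement with a current computed for an unclamped soma. Here we ask what the two measured spectra imply on their own. The first answer is the scaling relation
$$\beta\approx\beta_0:=\frac{\alpha^V+\alpha^C}{2}-1, \tag{1}$$
with an explicit error bound. The main answer is a lower bound on the error of any method that uses only these two spectra, with an upper bound that matches it asymptotically, including the constant.

The unknown morphology enters only through the phase of the input admittance, whose modulus is measured. Bode's relation [3] gives the phase from the modulus at all frequencies, but a recording covers a finite band. The closest finite-band results we know are the Kramers–Kronig bounds of Milton, Eyre and Mantese [4], the power-law error estimates for analytic continuation of Grabovsky and Hovsepyan [5], and the reconstruction of Stieltjes functions in [6]. These use data on both real and imaginary parts. We know of no earlier sharp result for the modulus alone. Our proof combines Markov's method for bounded moment problems [7] with the elliptic change of variables familiar from Zolotarev's problems.

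Section II sets up the model and derives three lemmas. Section III states and proves the results. Section IV returns to the recordings and the assumptions.

## II. Models

### A. Neurons, inputs and measurements

A *neuron* is an isopotential soma of area $A_{\rm s}>0$ attached to a finite tree of cylinders. The cylinders obey the linear cable equation, with sealed tips and the usual junction conditions. The specific capacitance $C_{\rm m}$ and the inner resistivity are fixed. The membrane resistance is uniform but arbitrary, so the time constant $\tau_{\rm m}$ is arbitrary too.

Uncorrelated input currents cover the soma and dendrites with a fixed area density $\rho$. They share a PSD $s(\omega)>0$. We consider three PSDs:

- $S^V$, of the soma potential;
- $S^C$, of the current needed to clamp the soma at rest;
- $S^I$, of the net membrane current of the unclamped soma, as defined in [1].

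Let $e_k$ be the cable eigenfunctions, orthonormal with respect to membrane area, with decay rates $\mu_k\ge\mu_0=1/\tau_{\rm m}$. The transfer impedance from a point $X$ to the soma is $C_{\rm m}^{-1}\sum_k e_k(0)e_k(X)/(z+\mu_k)$, where $z=j\omega$. The input impedance is therefore
$$Z(z)=\sum_k\frac{w_k}{z+\mu_k},\qquad w_k=\frac{e_k(0)^2}{C_{\rm m}},\qquad \sum_kw_k=\frac1{C_{\rm s}},$$
where $C_{\rm s}=A_{\rm s}C_{\rm m}$.

The transfer function of the net soma current is $C_{\rm s}(z+\mu_0)$ times the transfer impedance, minus the indicator $A_{\rm s}\sum_ke_k(0)e_k(X)$ of the soma. Parseval's identity gives
$$S^V=\frac{\rho s}{C_{\rm m}}\sum_k\frac{w_k}{\mu_k^2+\omega^2},\qquad 
S^I=\frac{\rho s\,C_{\rm s}^2}{C_{\rm m}}\sum_k\frac{w_k(\mu_k-\mu_0)^2}{\mu_k^2+\omega^2}. \tag{2}$$

Write $Y=1/Z$ and $Y(j\omega)=|Y|e^{j\theta}$, with $0<\theta<\pi/2$. The first sum in (2) equals $\sin\theta/(\omega|Y|)$. By Norton's theorem, the clamp current is, up to sign, $Y$ times the unclamped potential. Hence
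$$\frac{S^C}{S^V}=|Y|^2,\qquad \rho s=\frac{\omega C_{\rm m}\sqrt{S^VS^C}}{\sin\theta}. \tag{3}$$
The first identity is standard in membrane noise analysis [8]. The second is a variant of the calculation behind Nyquist's theorem.

We work on a band $[\omega_1,\omega_2]$ and choose the unit of time so that it is $[1,\Lambda]$, with $\Lambda>1$. The *band-averaged exponent* of a spectrum $S$ is $\log(S(1)/S(\Lambda))/\log\Lambda$. That of $s$ is denoted by $\beta$. Logarithms are natural.

### B. Input admittances of passive neurons

The function $Y$ is analytic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into itself. Every such function has the representation [9, Ch. 6]
$$\log Y(z)=c+\int_0^\infty\xi(\mu)\Big[\frac1{1+\mu}-\frac1{z+\mu}\Big]d\mu,\qquad c\in\mathbb R,\quad 0\le\xi\le1. \tag{4}$$
We call any function of this form *admissible*. A constant $\xi=\gamma$ gives $Y=e^cz^\gamma$. The next lemma adapts Foster's synthesis of RC circuits.

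**Lemma 1.** *Every admissible function is a limit of input admittances of neurons, locally uniformly off $(-\infty,0]$.*

*Proof.* Any $\xi$ in (4) is a weak-* limit of indicators of sets
$$[a_0,b_1]\cup[a_1,b_2]\cup\dots\cup[a_m,\infty),\qquad 0<a_0<b_1<a_1<\dots<b_m<a_m.$$
The kernel in (4) is integrable, locally uniformly in $z$, so it suffices to treat these indicators. For them,
$$Y=C(z+a_0)\prod_{k=1}^m\frac{z+a_k}{z+b_k}=(z+a_0)\Big[C+\sum_{k=1}^m\frac{g_k}{z+b_k}\Big], \tag{5}$$
and $g_k>0$ by interlacing.

Take $\tau_{\rm m}=1/a_0$ and $C_{\rm s}=C$. For each $k$, attach a compartment of capacitance $g_k/(b_k-a_0)$ to the soma through a conductance $g_k$. This circuit has admittance (5).

A cylinder of length $l$ and diameter $d$ tends to a pure conductance as $d\to0$ with $l/d^2$ fixed. A sealed cylinder tends to an isopotential compartment as $l\to0$ with $ld$ fixed. Each branch of the circuit is thus a limit of two cylinders in series. ∎

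### C. Gain and phase on a finite band

We describe deviations of $\log Y$ from a reference by
$$F(z)=c+\int_0^\infty\delta(\mu)\Big[\frac1{1+\mu}-\frac1{z+\mu}\Big]d\mu,\qquad c\in\mathbb R,\quad -1\le\delta\le1. \tag{6}$$
Let $K$ and $K'$ be the complete elliptic integral of the first kind with modulus $1/\Lambda$ and its complementary integral. Put $p=\pi K/K'$. The variable
$$\varphi=\frac{\pi}{K'}\int_0^\mu\frac{dy}{\sqrt{(1+y^2)(1+y^2/\Lambda^2)}}$$
runs over $(0,\pi)$. Regarding $\delta$ as a function of $\varphi$, define
$$\delta_n=\frac2\pi\int_0^\pi\delta\sin n\varphi\,d\varphi,\qquad P(\delta)=\int_0^\pi\delta\cos\frac\varphi2\,d\varphi,\qquad Q(\delta)=\int_0^\pi\delta\sin\frac\varphi2\,d\varphi .$$

The gain is $\operatorname{Re}F(j\omega)=r(\omega^2)$, where
$$r(x)=c+\int_0^\infty\delta(\mu)\Big[\frac1{1+\mu}-\frac{\mu}{\mu^2+x}\Big]d\mu .$$
The function $x=\operatorname{sn}^2(K'\zeta/\pi)$, with modulus $1/\Lambda$, maps the rectangle $\zeta=\sigma+j\varphi$, $0<\sigma<p$, $0<\varphi<\pi$, conformally onto the upper half-plane. On the side $\sigma=0$ it equals $-\mu(\varphi)^2$. The other three sides cover the positive axis, and the side $\sigma=p$ covers $[1,\Lambda^2]$.

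From now on $L=\log(1/\varepsilon)$.

**Lemma 2.** *There is a real constant $c'$ such that, for $0<\sigma\le p$,*
$$r=c'-\frac\pi2\sum_{n\ge1}\delta_n\frac{\cosh n(p-\zeta)}{\sinh np}. \tag{7}$$
*If $|\operatorname{Re}F(j\omega)|\le\varepsilon$ on $[1,\Lambda]$, then $|\delta_n|\le\varepsilon e^{np}$ for all $n$, and*
$$\operatorname{Im}F(j\omega)=\frac Kp\Big[\frac{P(\delta)}{\omega}+\frac{Q(\delta)\,\omega}{\Lambda}\Big]+O(L^{-2}) \tag{8}$$
*on $[1,\Lambda]$. The implied constant depends only on $\Lambda$.*

*Proof.* In the upper half-plane, $\operatorname{Im}r$ is the Poisson integral of the function equal to $\frac\pi2\delta(\mu)$ at $x=-\mu^2$ and to zero on the positive axis. Separation of variables in the rectangle gives
$$\operatorname{Im}r=\frac\pi2\sum_n\delta_n\frac{\sinh n(p-\sigma)}{\sinh np}\sin n\varphi .$$
For smooth, compactly supported $\delta$ this follows from the maximum principle. The general case follows by bounded convergence. This proves (7).

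On the band, (7) reads
$$r=c'-\frac\pi2\sum_n\frac{\delta_n\cos n\varphi}{\sinh np}.$$
If $|r|\le\varepsilon$ there, each cosine coefficient is at most $2\varepsilon$ in modulus. Hence $|\delta_n|\le\varepsilon e^{np}$.

Next, $\operatorname{Im}F(j\omega)=\int_0^\pi\delta\,W\,d\varphi$, where
$$W=\frac Kp\,\frac{\omega\sqrt{(1+\mu^2)(1+\mu^2/\Lambda^2)}}{\mu^2+\omega^2}.$$
This function is smooth on $[0,\pi]$, uniformly for $\omega$ in the band; near $\pi$, use the variable $1/\mu$. Its end values are $W(0)=K/(p\omega)$ and $W(\pi)=K\omega/(p\Lambda)$.

The remainder $W-W(0)\cos\frac\varphi2-W(\pi)\sin\frac\varphi2$ vanishes at both ends. Three integrations by parts show that its sine coefficients are $O(n^{-3})$. Its integral against $\delta$ is therefore at most a constant times
$$\sum_n n^{-3}\min(\varepsilon e^{np},2)=O(L^{-2}),$$
as one sees by splitting the sum at $n=L/(2p)$. ∎

The gain thus controls about $L/p$ sine coefficients of $\delta$, while the phase depends mainly on $P$ and $Q$. We next find how large $P$ and $Q$ can be when those coefficients are negligible.

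### D. Extremal admittances from Jacobi polynomials

Put $t=\cos\varphi$. With $U_n$ the Chebyshev polynomials of the second kind,
$$\delta_n=\frac2\pi\int_{-1}^1\delta\,U_{n-1}\,dt,\qquad P(\delta)=\int_{-1}^1\delta\,\chi\,dt,\qquad \chi(t)=\frac1{\sqrt{2(1-t)}}.$$
The reflection $t\to-t$ exchanges $P$ and $Q$. For $0<\gamma<1$ define
$$M(\gamma)=\frac2\pi\int_0^\infty\log\frac{I_{-\gamma}(y)}{I_\gamma(y)}\,dy, \tag{9}$$
where $I_{\pm\gamma}$ are modified Bessel functions. The integrand is positive, has a logarithmic singularity at zero, and decays exponentially. For $\gamma=1/2$ it is $\log\coth y$, which gives $M(1/2)=\pi/4$.

**Lemma 3.** *For $0<\gamma<1$ and $m\ge1$ there is an even function $h=h_{m,\gamma}$ of $t$, with values in $\{-\gamma,1-\gamma\}$, such that:*

*(a) $h$ is orthogonal on $[-1,1]$ to all polynomials of degree less than $2m$;*

*(b) $2m\,P(h)\to-M(\gamma)$ as $m\to\infty$;*

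*(c) every $\delta$ with values in $[-\gamma,1-\gamma]$ satisfies $P(\delta)\ge P(h)-C_\gamma\sum_{n\le2m}|\delta_n|$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* (a) We use the classical Padé approximants of
$$f_\gamma(x)=\Big(\frac{x+1}{x-1}\Big)^\gamma=1+\frac{\sin\pi\gamma}{\pi}\int_{-1}^1\Big(\frac{1+t}{1-t}\Big)^\gamma\frac{dt}{x-t}.$$
Gauss quadrature at the zeros $b_i$ of the Jacobi polynomial $P_m^{(-\gamma,\gamma)}$ gives
$$R_\gamma(x)=1+\sum_{i=1}^m\frac{\lambda_i}{x-b_i}=f_\gamma(x)+O(x^{-2m-1}),\qquad\lambda_i>0.$$
The same construction for $-\gamma$ gives $R_\gamma R_{-\gamma}=1+O(x^{-2m-1})$. This product has a denominator of degree $2m$, so it is identically one. Hence $R_\gamma=P_m^{(\gamma,-\gamma)}/P_m^{(-\gamma,\gamma)}$.

Since the residues are positive, the zeros $a_i$ of $R_\gamma$ satisfy $-1<a_1<b_1<\dots<a_m<b_m<1$. Let $E=\bigcup_i[a_i,b_i]$ and $h=1_E-\gamma$. The reflection symmetry of Jacobi polynomials makes $h$ even. Moreover,
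$$G(x):=\int_{-1}^1\frac{h(t)\,dt}{x-t}=\log\frac{R_\gamma(x)}{f_\gamma(x)}=O(x^{-2m-1}),$$
which proves (a).

(b) Insert
$$\chi(t)=\frac1\pi\int_0^\infty\frac{\cosh(y/2)}{\cosh y-t}\,dy$$
into $P(h)$ and rescale $y$. This gives
$$2m\,P(h)=\frac2\pi\int_0^\infty G\Big(\cosh\frac ym\Big)\cosh\frac y{2m}\,dy. \tag{10}$$
The Mehler–Heine formula [10, Thm. 8.1.1] states that
$$m^{-a}P_m^{(a,b)}\big(\cosh(y/m)\big)\to(y/2)^{-a}I_a(y).$$
Since $f_\gamma(\cosh(y/m))=\coth^{2\gamma}(y/2m)$, the integrand in (10) tends to $\log(I_\gamma(y)/I_{-\gamma}(y))$.

To dominate it, note that $G((w+w^{-1})/2)$ is analytic for $|w|<1$ and vanishes to order at least $2m$ at zero. Also $|\operatorname{Im}G|\le\pi$, because $|h|\le1$. Schwarz's lemma, applied to $\tanh(G/4)$, gives
$$|G(\cosh(y/m))|\le4\operatorname{artanh}e^{-2y}.$$
As $\cosh(y/2m)\le e^{y/2}$, dominated convergence proves (b).

(c) This is Markov's interpolation argument. Let $q$ be the polynomial of degree less than $2m$ that interpolates $\chi$ at all $a_i$ and $b_i$. Since $\chi^{(2m)}>0$, the difference $\chi-q$ has the sign of $\prod_i(t-a_i)(t-b_i)$. It is thus nonpositive on $E$ and nonnegative elsewhere.

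The same is true of $\delta-h$. Integrating their product and using (a), we obtain
$$P(\delta)\ge P(h)+\int\delta q\,dt .$$
Also $h(\chi-q)\le0$ everywhere, so
$$\min(\gamma,1-\gamma)\int|\chi-q|\,dt\le-P(h)\le2.$$
Thus $\int|q|\,dt$ is bounded independently of $m$. The same then holds for the coefficients in $q=\sum_{n\le2m}q_nU_{n-1}$, since $q_n=\frac2\pi\int q\,\sin n\varphi\,dt$. Finally $\int\delta q\,dt=\frac\pi2\sum q_n\delta_n$, which proves (c). ∎

## III. Results

### A. A scaling relation for every morphology

Let
$$\Gamma(\omega)=\frac12\,\frac{d\log(S^C/S^V)}{d\log\omega}.$$
This measurable quantity is half the difference between the local exponents of $S^V$ and $S^C$.

**Theorem 1.** *For every neuron and input as in Section II.A, and every $\omega>0$, we have $0<\Gamma<1$ and*
$$\Gamma\ \le\ \frac{\omega C_{\rm m}\sqrt{S^VS^C}}{\rho s}\ \le\ \sqrt{\Gamma(2-\Gamma)}. \tag{11}$$
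*For every value of $\Gamma$ in $(0,1)$, both bounds are approached by neurons.*

*Proof.* By (3), the middle term is $\sin\theta$, and $\Gamma=d\log|Y|/d\log\omega$. Substituting $\mu=\omega\tan(\psi/2)$ in (4) gives
$$\theta=\frac12\int_0^\pi\xi\,d\psi,\qquad\Gamma=\frac12\int_0^\pi\xi\sin\psi\,d\psi .$$
Since $0<\theta<\pi/2$, we have $0<\Gamma<1$.

For fixed $\theta$, the second integral is largest when $\xi$ is the indicator of $|\psi-\pi/2|<\theta$. Hence $\Gamma\le\sin\theta$. The same argument for $1-\xi$ gives $1-\Gamma\le\cos\theta$. These are the two bounds. Lemma 1, applied to the extremal indicators, shows that they are approached. ∎

Let $\alpha^V$ and $\alpha^C$ be the band-averaged exponents. By (3),
$$\beta=\beta_0+\frac{\log\sin\theta(\Lambda)-\log\sin\theta(1)}{\log\Lambda}.$$
If $\Gamma$ has the same value $\gamma$ at both ends of the band, Theorem 1 gives
$$|\beta-\beta_0|\le\frac{\log\big((2-\gamma)/\gamma\big)}{2\log\Lambda}. \tag{12}$$
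If we know only that $\Gamma\ge\gamma$ at both ends, the bound is $\log(1/\gamma)/\log\Lambda$.

### B. The exact limit of accuracy

Theorem 1 uses one slope at each end of the band. We now use the full spectra. Fix $\Lambda$, positive amplitudes $c_V,c_C$, and exponents $\alpha^V,\alpha^C$ with
$$\gamma:=\tfrac12(\alpha^V-\alpha^C)\in(0,1).$$
A pair consisting of a neuron and a source spectrum $s$ *fits to precision $\varepsilon$* if, throughout the band,
$$\Big|\log\frac{S^V}{c_V\omega^{-\alpha^V}}\Big|\le\varepsilon,\qquad\Big|\log\frac{S^C}{c_C\omega^{-\alpha^C}}\Big|\le\varepsilon. \tag{13}$$
With $\beta_0$ as in (1), define a reference spectrum by
$$\rho s_0=\frac{C_{\rm m}\sqrt{c_Vc_C}}{\sin(\pi\gamma/2)}\,\omega^{-\beta_0}.$$

**Theorem 2.** *Let $J=[-M(1-\gamma),M(\gamma)]$, and let $\varepsilon\to0$.*

*(a) For every pair that fits to precision $\varepsilon$ there are $u,v\in J$ such that*
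$$\log\frac{s(\omega)}{s_0(\omega)}=\frac{K\cot(\pi\gamma/2)}{\log(1/\varepsilon)}\Big[\frac u\omega+\frac{v\,\omega}\Lambda+o(1)\Big]. \tag{14}$$
*The error is uniform over such pairs and over $\omega\in[1,\Lambda]$.*

*(b) For every $u,v\in J$ there are pairs that fit to precision $\varepsilon$ and satisfy (14).*

*(c) The supremum and infimum of $\beta$ over all fitting pairs are*
$$\beta_0\pm\frac{\kappa+o(1)}{\log(1/\varepsilon)},\qquad 
\kappa=\big[M(\gamma)+M(1-\gamma)\big]\cot\frac{\pi\gamma}2\;\frac{(1-1/\Lambda)\,K}{\log\Lambda}. \tag{15}$$

*Proof.* Choose the units of voltage and current so that $c_V=c_C=1$. Put $F=\log Y-\gamma\log z$. This has the form (6), with $\delta=\xi-\gamma\in[-\gamma,1-\gamma]$.

(a) By (3) and (13), $|\operatorname{Re}F(j\omega)|\le\varepsilon$ on the band. Take $m=\lfloor(L-2\log L)/(2p)\rfloor$. Lemma 2 gives $\sum_{n\le2m}|\delta_n|=O(L^{-2})$, and Lemma 3 then gives
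$$P(\delta)\ge-\big(M(\gamma)+o(1)\big)\,p/L.$$
Applying the same argument to $-\delta$, with $1-\gamma$ in place of $\gamma$, gives
$$P(\delta)\le\big(M(1-\gamma)+o(1)\big)\,p/L.$$
By reflection, both bounds hold for $Q$.

Let $u$ and $v$ be the points of $J$ nearest to $-LP(\delta)/p$ and $-LQ(\delta)/p$. Then (8) becomes
$$\theta(\omega)=\frac{\pi\gamma}2-\frac KL\Big[\frac u\omega+\frac{v\,\omega}\Lambda+o(1)\Big]. \tag{16}$$
By (3) and (13),
$$\log(s/s_0)=\log\sin(\pi\gamma/2)-\log\sin\theta+O(\varepsilon).$$
Taylor expansion gives (14).

(b) Choose an affine function $\ell:[-1,1]\to[0,1]$ such that $\ell M(\gamma)-(1-\ell)M(1-\gamma)$ equals $u$ at $t=1$ and $v$ at $t=-1$. With $m=\lceil(L+\log L)/(2p)\rceil$, set
$$\delta=\ell\,h_{m,\gamma}-(1-\ell)\,h_{m,1-\gamma}.$$
This takes values in $[-\gamma,1-\gamma]$, so $\xi=\gamma+\delta$ defines an admissible $Y$.

By Lemma 3(a), $\delta_n=0$ for $n<2m$. Choose $c$ so that $c'=0$ in (7). On the band we then have $|\operatorname{Re}F|=O(e^{-2mp})=O(\varepsilon/L)$.

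The function $(\ell(\cos\varphi)-\ell(1))\cos\frac\varphi2$ is smooth and vanishes at both ends. Its sine coefficients are $O(n^{-3})$, so its integral against either $h$ is $O(m^{-2})$. By Lemma 3(b),
$$P(\delta)=\ell(1)P(h_{m,\gamma})-(1-\ell(1))P(h_{m,1-\gamma})+O(m^{-2})=-\frac{u+o(1)}{2m}.$$
Both functions $h$ are even, so likewise $Q(\delta)=-(v+o(1))/(2m)$. Equation (8) now gives (16).

By Lemma 1, some neuron reproduces $\log Y(j\omega)$ to within $\varepsilon/2$ on the band. It satisfies (16) and, for small $\varepsilon$, $|\operatorname{Re}F|\le\varepsilon$. Give it the source spectrum $s=s_0\sin(\pi\gamma/2)/\sin\theta$. By (3), the two logarithms in (13) equal $\mp\operatorname{Re}F$. The pair therefore fits, and (14) follows as in (a).

(c) Evaluating (14) at the ends of the band gives
$$\beta-\beta_0=\frac{K\cot(\pi\gamma/2)\,(1-1/\Lambda)}{L\log\Lambda}\,\big(u-v+o(1)\big). \tag{17}$$
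The extreme values of $u-v$ are $\pm[M(\gamma)+M(1-\gamma)]$. ∎

All fitting pairs are compatible with the same data. No estimate of $\beta$ from those data can therefore have a worst-case error below $(\kappa-o(1))/\log(1/\varepsilon)$, and the estimate $\beta_0$ attains this error asymptotically.

The method also applies to spectra that are not power laws.

**Corollary.** *Suppose two neurons, each with its own source spectrum, have spectra $S^V$ and $S^C$ that agree to within a factor $e^{\varepsilon}$ on $[1,\Lambda]$. Then, as $\varepsilon\to0$, their phases on this band satisfy*
$$|\theta_1(\omega)-\theta_2(\omega)|\le\Big(\frac\pi2+o(1)\Big)\frac{K}{\log(1/\varepsilon)}\Big(\frac1\omega+\frac\omega\Lambda\Big),$$
*uniformly over all such neurons. The constant $\pi/2$ is optimal. In particular, exact knowledge of $S^V$ and $S^C$ on a band determines $s$ there.*

*Proof.* The function $F=\frac12\log(Y_1/Y_2)$ has $|\delta|\le1/2$ and $|\operatorname{Re}F|\le\varepsilon$ on the band. Apply the bounds on $P$ and $Q$ from part (a) with $\gamma=1/2$, and use (8). For optimality, use part (b) with $\gamma=1/2$, precision $\varepsilon/2$, and $u=v=\pm\pi/4$. The last statement follows from (3) on letting $\varepsilon\to0$. ∎

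### C. Sources that are sums of Lorentzians

Channels with reversible Markov kinetics have spectra that are finite positive sums of Lorentzians $1/(\lambda+\omega^2)$. Restricting $s$ to this class does not remove the logarithmic ambiguity.

**Theorem 3.** *In the setting of Theorem 2, suppose $0<\beta_0<2$. There is $\kappa'>0$ such that, for all small $\varepsilon$, some fitting pair has $\beta\ge\beta_0+\kappa'/L$ and another has $\beta\le\beta_0-\kappa'/L$, with both sources finite positive sums of Lorentzians.*

*Proof.* Let $n$ be the least positive even integer with $\pi/\sinh np\le\varepsilon/2$. Take $\delta=\eta\sin n\varphi$ and $c'=0$, where $\eta\ne0$ is small and independent of $\varepsilon$. Then $Y=z^\gamma e^F$ is admissible. By (7), $|r|\le\varepsilon/4$ on the band, and $r=O(\eta)$ on the whole cut plane, uniformly in $n$.

We claim that $F=O(\eta)$ on the cut plane too. Equation (6) gives $|\operatorname{Im}F|\le\pi|\eta|$. For each $n$ we have $\delta=O(\min(\mu,1/\mu))$, so $F$ is bounded in the right half-plane. There the maximum principle bounds $\operatorname{Re}F$ by its values $r(\omega^2)$ on the imaginary axis. The identity $F(z)+F(-z)=2r(-z^2)$, valid for nonreal $z$, extends the bound to the left half-plane.

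Choose $s$ so that (3) gives exactly $S^C=\omega^{-\alpha^C}$. As a function of $x=\omega^2$, it continues to the cut plane as
$$\rho s=\frac{2jC_{\rm m}\,x^{(1-\alpha^C)/2}}{Y(j\sqrt x)-Y(-j\sqrt x)}=\frac{C_{\rm m}\,x^{-\beta_0/2}}{\sin(\pi\gamma/2)}\,\big(1+O(\eta)\big).$$
The argument of the last factor is harmonic, is $O(\eta)$, and vanishes on the positive axis. It is therefore $O(\eta\arg x)$ in the upper half-plane. Since $0<\beta_0<2$, we get $-\pi<\arg s<0$ there for small $\eta$.

A function that is analytic on the cut plane, is positive on $(0,\infty)$, vanishes at $+\infty$, and maps the upper half-plane into the lower has the form $\int d\nu(\lambda)/(\lambda+x)$ with $\nu\ge0$ [9, Ch. 7]. Hence $s$ is a uniform limit on the band of finite positive sums of Lorentzians.

The errors in (13) are at most $\varepsilon/2$. We may thus replace $s$ by such a sum and $Y$ by a neuron, changing $\beta$ arbitrarily little. Finally,
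$$P(\delta)=-Q(\delta)=\frac{\eta n}{n^2-1/4},\qquad np=L+O(1).$$
So (17) holds with $u-v=-2\eta$. Taking both signs of $\eta$ proves the theorem. ∎

### D. The net current of the unclamped soma

The current studied in [1] carries less information about the source.

**Theorem 4.** *Replace $S^C,\alpha^C,c_C$ in (13) by $S^I,\alpha^I,c_I$, with $0<\alpha^V-\alpha^I<2$. For every $\varepsilon>0$, all fitting pairs satisfy*
$$\alpha^V-2-\frac{2\varepsilon}{\log\Lambda}\le\beta\le\alpha^I+\frac{2\varepsilon}{\log\Lambda}.$$
*Their values of $\beta$ come arbitrarily close to every point of $[\alpha^V-2,\alpha^I]$.*

*Proof.* By (2), $S^I/s$ is nonincreasing and $\omega^2S^V/s$ is nondecreasing. This gives the bounds.

Let $\gamma=(\alpha^V-\alpha^I)/2$ and $b>0$. The representation used in Theorem 3 gives
$$\frac1{x+bx^\gamma}=\int\frac{d\nu(\mu)}{x+\mu^2}.$$
Multiplying by $x$ and letting $x\to\infty$ shows that $\nu$ is a probability measure. Approximate it weakly by finitely supported probability measures $\nu'$ on $(0,\infty)$ whose smallest atoms tend to zero.

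For any $C_{\rm s}>0$, the reciprocal of $C_{\rm s}^{-1}\int d\nu'/(z+\mu)$ has the form (5). The proof of Lemma 1 approximates it by neurons with the same $C_{\rm s}$ and $\mu_0$. Their probability measures $C_{\rm s}\sum_kw_k\delta_{\mu_k}$ converge weakly to $\nu'$, because their Stieltjes transforms converge. By (2), neurons can therefore approximate, uniformly on the band,
$$\frac{S^V}{s}=\frac{\rho}{C_{\rm m}C_{\rm s}}\,\frac1{\omega^2+b\omega^{2\gamma}},\qquad\frac{S^I}{S^V}=C_{\rm s}^2\,b\,\omega^{2\gamma}.$$
Choose $C_{\rm s}^2b=c_I/c_V$, and let $s$ be the appropriate multiple of $\omega^{2-\alpha^V}+b\,\omega^{-\alpha^I}$. Both limiting spectra are then the prescribed power laws. As $b$ runs over $(0,\infty)$, $\beta$ runs over $(\alpha^V-2,\alpha^I)$. ∎

## IV. Discussion

### A. Summary of main findings

Under the assumptions of Section II.A, the source spectrum can be inferred without a reconstructed morphology. The geometric mean of the two measured PSDs cancels the modulus of the admittance, and passivity confines the remaining phase factor. More precise spectra reduce the worst-case uncertainty only as $1/\log(1/\varepsilon)$. For power-law data, Theorem 2 gives both its constant and its shape.

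### B. Comparison with recordings

Suppose the exponents quoted in [1] hold in one cell across a common band, both as band averages and as local slopes at its ends. Equations (1) and (12) then give the following.

| $\alpha^V$ | $\alpha^C$ | $\beta_0$ | Error bound for two decades | $\beta=1$ requires |
|---|---|---|---|---|
| 2.6 | 1.1 | 0.85 | 0.06 | $\Lambda<5.5$ |
| 2.4 | 1.1 | 0.75 | 0.08 | $\Lambda<4.4$ |

Over a decade or more, such data would exclude white and Brownian sources for every morphology. This supports the qualitative conclusion of [1]. They would also exclude exactly pink sources.

These statements are conditional. The first row combines different preparations, and we have not reanalyzed the recordings or their errors. If 1.1 were the exponent of the unclamped net current, Theorem 4 would leave the whole interval $[0.6,1.1]$ open for the first row.

### C. Scope of the assumptions

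Suppose the input density varies over the membrane by at most a factor $D$. The ratio $S^C/S^V$ is unchanged, and $S^V$ lies between its values for the smallest and largest density. The bound (12) therefore grows by at most $\log D/\log\Lambda$. Pink sources over two decades would require $D>1.5$ in the first row and $D>2.1$ in the second. Correlated inputs, active conductances and imperfect clamps are not treated here.

The lower bounds range over all trees and membrane resistances. The neurons we construct have long time constants and extreme branch dimensions, so anatomical constraints may reduce the ambiguity. Assuming that $s$ is an exact power law also reduces it. Since $1$, $\log\omega$, $1/\omega$ and $\omega$ are linearly independent, (14) then forces $\beta-\beta_0=o(1/L)$.

### D. Concluding remarks

Equation (3) shows which further measurement is needed. Recording the phase of the input impedance together with the noise determines $\rho s$ directly, with an error linear in the measurement error. By Theorem 2, no analysis of the two power spectra alone can match this accuracy over all passive neurons and source spectra.
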